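# Optimal Denoising Exponents for Fourier-Domain Shrinkage on the Sphere and SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

The needlet spherical network NES applies its shrinkage activation to Fourier coefficients, in order to remove noise without returning to the spatial domain. We determine how well this can be done. The signal lies in a Sobolev ball $\mathbb W^s_p$ on $\mathbb S^2$ ($d=2$) or $\mathrm{SO}(3)$ ($d=3$), with $1\le p<2$ and $s>d/p$, and is observed in Gaussian white noise. The estimator applies arbitrary functions to disjoint blocks of $O(\ell^\kappa)$ coefficients at degree $\ell$, where $0\le\kappa\le d$. Up to a logarithmic factor, the best mean squared error is the usual minimax rate with $s$ lowered to $s-b(1/p-1/2)$. In the standard harmonic basis, $b=d-\kappa$. In the best orthonormal eigenbasis, $b=(d+1-\kappa-\min\{\kappa,1\})/2$. Under exact rotation equivariance, $b=d$ for $\kappa<1$ and $b=d-\kappa$ otherwise. Consequently, an NES that stays in the Fourier domain denoises signals on $\mathbb S^2$ at no better rate than a linear filter, whatever its depth and width. After an explicit change of basis within each degree, a single layer of entrywise soft thresholding does polynomially better, and its exponent is optimal among entrywise maps in all eigenbases.

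## 1. Introduction

Signals on the sphere often combine a smooth background with sharp local features, such as point sources in a sky map. Sobolev classes $\mathbb W^s_p$ with $p<2$ model this behaviour. On such classes linear filters are suboptimal denoisers, while wavelet shrinkage reaches the minimax rate (Donoho & Johnstone, 1998). Needlets (Narcowich et al., 2006) play the role of wavelets on the sphere (Baldi et al., 2009).

Spherical CNNs compute their convolutions on Fourier coefficients (Cohen et al., 2018), so each spatial activation costs a pair of transforms. This cost has motivated activations that act on the coefficients themselves (Kondor et al., 2018). The Needlet approximate Equivariance Spherical CNN (NES) of Yi et al. (2022) soft-thresholds high-pass Fourier coefficients, at a level modelled on wavelet denoising. Its main theorem bounds the resulting equivariance error, but does not address how much noise is removed. Wavelet theory does not answer that question either, because a Fourier coefficient is not localized at a point.

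This paper finds the optimal denoising exponent for every block size $\ell^\kappa$, for maps that process disjoint blocks of Fourier coefficients separately. We assume Gaussian white noise, squared $\mathbb L_2$ loss, $1\le p<2$ and $s>d/p$. Our lower and upper bounds match up to a logarithmic factor and have three consequences.

- **The basis inside each degree matters.** Convolution and spectral pooling do not depend on this basis, but shrinkage does. Short Hartley transforms in the order index improve the rate polynomially for every $\kappa<d$. No orthonormal eigenbasis gives a better exponent.
- **Exact equivariance has a polynomial cost.** For every $\kappa<d$, exactly equivariant block maps have a strictly worse exponent than unrestricted ones.
- **Small blocks cannot replace the spatial transform.** In every eigenbasis, the unrestricted minimax exponent requires $\kappa=d$, the size of a whole dyadic band.

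Block thresholding has mostly been studied in spatially localized systems, where pooling coefficients gains logarithmic factors (Cai, 2008; see Durastanti, 2013, for needlets). The closest work on spectral blocks is by Klopp & Noskov (2026). They estimate densities by shrinking whole eigenspaces, under an assumption on spectral block variation, and compare this numerically with entrywise shrinkage in different eigenbases. We know of no earlier rates over $\mathbb W^s_p$, $p<2$, that are optimized over the eigenbasis and the block maps.

Orthonormal spherical harmonics with the $\mathbb L_p$ growth of Gaussian beams were constructed by Han (2014; 2026), and we do not claim the existence of such systems as new. Our estimator needs a bound on the expansion of a point mass at all block sizes, which we prove for an elementary basis. The lower bound over all eigenbases combines a Poisson prior with the spectral cluster inequality of Frank & Sabin (2017).

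## 2. Spectral Shrinkage Framework

Let $\mathcal M$ be $\mathbb S^2$ or $\mathrm{SO}(3)$, with dimension $d$ and invariant probability measure. Signals are real, and rotations act by $L_Rf(x)=f(R^{-1}x)$. The Laplace eigenspace $H_\ell$ of degree $\ell$ has dimension $(2\ell+1)^{d-1}$. For $L=1,2,4,\dots$, the *band* $\mathfrak B_L$ is $\bigoplus_{L\le\ell<2L}H_\ell$.

For a finite-dimensional space $V$ with orthonormal basis $\{\phi_i\}$, we write $P_V$ for the orthogonal projection and $\rho_V=\sum_i\phi_i^2$ for the *density*.

### 2.1. Characterization of Blockwise Maps

Throughout the paper,
$$1\le p<2,\qquad s>d/p,\qquad \delta=\frac1p-\frac12 .$$
We observe $Y=f+\varepsilon Z$, where $Z$ has independent standard normal coordinates in any real orthonormal eigenbasis. An estimator is a Borel map $T$ from $\prod_\ell H_\ell$ to itself. With $\|f\|_{\mathbb W^s_p}=\|(I-\Delta)^{s/2}f\|_p$, its risk is
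$$\mathcal R(T)=\sup_{\|f\|_{\mathbb W^s_p}\le1}\mathbb E\|T(Y)-f\|_2^2 .$$

**Definition 2.1.** Fix $A\ge4$ and $0\le\kappa\le d$. A *block system of order $\kappa$* is a partition of a real orthonormal eigenbasis in which every block containing a function of degree $\ell$ has at most $A(\ell+1)^\kappa$ elements. We identify a block with its span. A map $T$ is *blockwise* if $P_VT(y)$ depends only on $P_Vy$, for every block $V$.

Blocks may mix degrees. The system and the maps may depend on $s$, $p$ and $\varepsilon$. We compare three classes.

- $\mathcal T_{\rm any}(\kappa)$ contains the blockwise maps of all systems of order $\kappa$.
- $\mathcal T_{\rm std}(\kappa)$ requires the *standard basis*, consisting of the normalized real and imaginary parts of the harmonics $Y_\ell^m$ or the Wigner functions $D^\ell_{mn}$.
- $\mathcal T_{\rm eq}(\kappa)$ allows any eigenbasis, but requires $T\circ L_R=L_R\circ T$ for all $R$.

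### 2.2. Shrinkage in a Hartley Eigenbasis

**Shrinkage Function.** For a block $V\subset\mathfrak B_L$ and a threshold $\lambda>0$, put $m_V=\max\{\sqrt{\rho_V},L^{-d}\}$ and
$$\mathcal K_V=\{g\in V:\ |g(x)|\le\lambda m_V(x)\text{ for all }x\},\qquad \mathrm{Shr}_V(y)=y-\mathrm{proj}_{\mathcal K_V}(y).$$
This is atomic-norm soft thresholding (Bhaskar et al., 2013), with projected point masses as atoms. If $V$ is spanned by one unit function $\phi$, then $\|\phi\|_\infty\ge1$ gives $\mathcal K_V=[-\lambda,\lambda]\phi$. In that case $\mathrm{Shr}_V$ is the NES activation $t\mapsto\mathrm{sgn}(t)(|t|-\lambda)_+$.

**Estimator.** Suppose that each block other than $H_0$ lies in one band. With $\lambda=C_0\varepsilon\sqrt{\log(1/\varepsilon)}$ and a sufficiently large absolute constant $C_0$, define
$$T(y)=P_{H_0}y+\sum_{L\le1/\varepsilon}\ \sum_{V\subset\mathfrak B_L}\mathrm{Shr}_V(P_Vy).\tag{1}$$

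**Change of Basis.** Fix $\ell\ge1$. The standard basis of $H_\ell(\mathbb S^2)$ consists of a cosine family with orders $0\le m\le\ell$ and a sine family with orders $1\le m\le\ell$. Write either family as $\{u_j\}$, where $j=\ell-m$.

Let $N=\lfloor\sqrt\ell\rfloor$. Divide the indices into the intervals $I_a=\{(a-1)^2\le j<a^2\}$ for $1\le a<N$, and a last interval $I_N$ containing the rest. Then $a\le|I_a|\le4a$. With $\mathrm{cas}=\cos+\sin$, set
$$v_{a,t}=|I_a|^{-1/2}\sum_{j\in I_a}\mathrm{cas}\Big(\frac{2\pi tj}{|I_a|}\Big)u_j,\qquad 0\le t<|I_a|.\tag{2}$$
The discrete Hartley transform is orthogonal, so the two families together give a real orthonormal basis $\{v_\nu\}$ of $H_\ell(\mathbb S^2)$. On $\mathrm{SO}(3)$ we use the functions $R\mapsto\sqrt{2\ell+1}\,\langle L_Rv_\nu,v_\mu\rangle$. We call both the *Hartley basis*. The construction is in the spirit of local trigonometric bases (Coifman & Meyer, 1991), applied to the order index.

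### 2.3. Denoising Error

For $0\le b\le d$, define
$$r_b(\varepsilon)=\varepsilon^{\frac{4(s-b\delta)}{2(s-b\delta)+d}} .$$
Smaller $b$ is better. The usual minimax rate is $r_0$, and the best linear rate is $r_d$.

**Theorem 2.1.** *Let $1\le p<2$, $s>d/p$ and $0\le\kappa\le d$. Put*
$$b_{\rm std}=d-\kappa,\qquad b_{\rm any}=\frac{d+1-\kappa-\min\{\kappa,1\}}2,\qquad b_{\rm eq}=\begin{cases}d,&\kappa<1,\\ d-\kappa,&\kappa\ge1.\end{cases}$$
*There are $c,C,\varepsilon_0>0$, depending only on $s,p,\kappa,A$, such that for each $*\in\{\mathrm{std},\mathrm{any},\mathrm{eq}\}$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,r_{b_*}(\varepsilon)\ \le\ \inf_{T\in\mathcal T_*(\kappa)}\mathcal R(T)\ \le\ C\,r_{b_*}(\varepsilon)\log^5(1/\varepsilon).$$
*For $\mathcal T_{\rm eq}(\kappa)$ with $\kappa<1$, linear truncation attains the upper bound. In all other cases (1) attains it, with a block system independent of $s,p,\varepsilon$. For $\mathcal T_{\rm any}(\kappa)$ this system partitions the Hartley basis, and its blocks are singletons when $\kappa=0$.*

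Informally, $L^b$ is the number of blocks that share the energy of a spike of width $1/L$. Each block must detect the spike from its own share. A typical spike occupies about $L^d$ standard coefficients, but only about $L^{(d+1)/2}$ Hartley coefficients.

The upper bounds are proved in Appendices B and C, and the lower bounds in Appendices D and E.

## 3. Applications

Table 1 lists the main cases. The assumptions of Theorem 2.1 remain in force in this section.

**Table 1.** The index $b$.

| Domain | Block size | Exactly equivariant | Standard basis | Best eigenbasis |
|---|---|---|---|---|
| $\mathbb S^2$ | $1$ | $2$ | $2$ | $3/2$ |
| $\mathbb S^2$ | $\ell$ | $1$ | $1$ | $1/2$ |
| $\mathrm{SO}(3)$ | $1$ | $3$ | $3$ | $2$ |
| $\mathrm{SO}(3)$ | $\ell$ | $2$ | $2$ | $1$ |
| $\mathrm{SO}(3)$ | $\ell^2$ | $1$ | $1$ | $1/2$ |
| either | $\ell^d$ | $0$ | $0$ | $0$ |

### 3.1. Deep Fourier-Domain NES

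**Setup.** A *Fourier-domain NES* stores each channel by its standard complex coefficients. At each degree these form a column on $\mathbb S^2$ or a matrix on $\mathrm{SO}(3)$. The network may use any number of the following operations:

- convolutions $\widehat f_\ell\mapsto\widehat f_\ell\widehat\phi_\ell^{\,\dagger}$, between either of the two domains;
- needlet filters, spectral pooling, sums of channels and skip connections;
- fixed Borel functions of individual coefficients, including shrinkage.

The output is the real part of a channel on $\mathcal M$. Spatial ReLU layers and downstream predictors that mix coefficients are not covered.

**Corollary 3.1.** *For small $\varepsilon$, every Fourier-domain NES has risk at least $c\,r_2(\varepsilon)$ on either domain. The constant does not depend on the depth, width, filters or activations.*

*Proof.* Each operation computes row $m$ at degree $\ell$ from row $m$ at degree $\ell$ of its inputs. Taking real parts couples only the rows $\pm m$. These rows span a real space of dimension at most $2$ on $\mathbb S^2$, and at most $2(2\ell+1)$ on $\mathrm{SO}(3)$. The network therefore belongs to $\mathcal T_{\rm std}(d-2)$. ∎

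**Results.** On $\mathbb S^2$, $r_2$ is the linear rate. One layer of the same activation in the Hartley basis attains $r_{3/2}$ up to logarithms, and so beats every such network. On $\mathrm{SO}(3)$, one Hartley layer attains $r_2$ up to logarithms, whereas one entrywise layer in the standard basis cannot improve on $r_3$.

### 3.2. Approximate and Exact Equivariance

**Setup.** Modify (1) by leaving all degrees below a dyadic $L_0$ unchanged, as NES does with its low pass. This adds $O(\varepsilon^2L_0^d)$ to the risk, so the upper bound persists for $L_0\le\varepsilon^{-1/(s-b\delta+d/2)}$.

**Results.** Since $\|\mathrm{Shr}_V(y)\|_2\le\|y\|_2$, inequality (4) below gives, on the Sobolev ball,
$$\sup_R\|T(L_Rf)-L_RT(f)\|_2^2\le4\sum_{\ell\ge L_0}\|P_{H_\ell}f\|_2^2\le CL_0^{-2(s-d\delta)}\le CL_0^{-s}.$$
Thus Hartley shrinkage keeps an equivariance bound of the order stated by Yi et al. (2022). Since $b_{\rm any}<b_{\rm eq}$ for all $\kappa<d$, it denoises polynomially better than every exactly equivariant blockwise map of the same order $\kappa<d$.

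## 4. Conclusion

For $1\le p<2$ and $s>d/p$, we have determined the white-noise denoising exponents of blockwise Fourier-domain maps on $\mathbb S^2$ and $\mathrm{SO}(3)$. A change of basis within each degree lowers the index $b$ of entrywise shrinkage from $d$ to $(d+1)/2$, and no eigenbasis or activation lowers it further. We have not determined the optimal logarithmic factor, and we do not treat overlapping blocks.

## A. Harmonic Analysis on $\mathbb S^2$ and SO(3)

Constants in $\lesssim$ may depend on $s,p,\kappa,A$, but not on $L$, $\varepsilon$, the block system or the estimator. Let $e_{V,x}\in V$ represent evaluation at $x$, so that $\|e_{V,x}\|_2^2=\rho_V(x)$.

Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1/2,4]$ and equal to $1$ on $[1,2]$. The needlet kernel $\Psi_x=\sum_\ell\chi(\ell/L)e_{H_\ell,x}$ satisfies
$$\|\Psi_x\|_q\lesssim L^{d-d/q},\qquad1\le q\le2.\tag{3}$$
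If $\|f\|_{\mathbb W^s_p}\le1$, the Jackson and Nikolskii inequalities give
$$\inf_{\deg g<L}\|f-g\|_p\lesssim L^{-s},\qquad\sum_{\ell\ge L}\|P_{H_\ell}f\|_2^2\lesssim L^{-2(s-d\delta)}.\tag{4}$$
Bernstein's inequality states that
$$\|g\|_{\mathbb W^s_p}\lesssim L^s\|g\|_p\qquad\text{when }\deg g\le4L.\tag{5}$$
These facts are standard on spheres (Narcowich et al., 2006; Dai & Xu, 2013). They hold on $\mathrm{SO}(3)$ because its functions are the even functions on $\mathbb S^3$, with degree $\ell$ corresponding to degree $2\ell$.

We also use Theorem 2 of Frank & Sabin (2017) at its critical exponent. For every subspace $U\subset H_\ell$ with $\ell\ge1$,
$$\|\rho_U\|_q\lesssim\ell^{1/q}(\dim U)^{d/(d+1)},\qquad q=\frac{d+1}{d-1}.\tag{6}$$

## B. Localization of the Hartley Basis

For a partition of $\mathfrak B_L$ into blocks, define
$$\Lambda_L=\sup_{x\in\mathcal M}\sum_{V\subset\mathfrak B_L}\sqrt{\rho_V(x)} .$$

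**Proposition B.1.** *For $0\le\kappa\le d$, the Hartley basis of $\mathfrak B_L$ has a partition into blocks of size at most $L^\kappa$ such that*
$$\Lambda_L\lesssim L^{(d+b_{\rm any})/2}\log^2(2L).$$

Fix $L\le\ell<2L$, and work in the complexification of $H_\ell(\mathbb S^2)$. We normalize $\|Y_\ell^m\|_2=1$ and $\overline{Y_\ell^m}=(-1)^mY_\ell^{-m}$. For a point $\omega$ with colatitude $\beta$ and longitude $\alpha$, the Gaussian beam with pole $\omega$ is
$$g_\omega=\sum_{m=-\ell}^\ell e^{-im\alpha}G_{\ell-m}(\beta)Y_\ell^m,\qquad G_j(\beta)=\binom{2\ell}j^{1/2}\sin^j\frac\beta2\,\cos^{2\ell-j}\frac\beta2 .$$
These are the rotations of $Y_\ell^\ell$ (Perelomov, 1986). Thus $L_Rg_\omega$ is a unimodular multiple of $g_{R\omega}$, and $(2\ell+1)\int g_\omega g_\omega^*\,d\omega=I$.

Attach to $v_\nu=v_{a,t}$ the node $\omega_\nu$ with longitude $\alpha_\nu=2\pi t/|I_a|$ and colatitude $\beta_a\le\pi/2$ defined by $\sqrt{2\ell}\sin(\beta_a/2)=a$. The latitude circles containing nodes are $\gtrsim L^{-1/2}$ apart. So are the nodes of either family on one circle, because $\sin\beta_a\asymp a/\sqrt L$.

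Let $\Gamma$ consist of the four isometries that send $(\beta,\alpha)$ to $(\beta,\pm\alpha)$ and $(\pi-\beta,\pi\pm\alpha)$.

**Lemma B.2.** *For an absolute constant $c>0$,*
$$|\langle g_\omega,v_\nu\rangle|\lesssim\sum_{\gamma\in\Gamma}\Phi(\gamma\omega,\omega_\nu),\qquad\Phi(\omega,\omega')=\frac{e^{-cL(\beta-\beta')^2}}{1+\sqrt L\,\mathrm{dist}(\omega,\omega')} .$$

*Proof.* Put $y=\sqrt{2\ell}\sin(\beta/2)$. The numbers $G_j(\beta)^2$ are binomial probabilities. For $j\le\ell$, Stirling's formula and the bound $\mathrm{KL}(u\|v)\ge(\sqrt u-\sqrt v)^2$ for Bernoulli laws give
$$G_j(\beta)^2\lesssim(1+j)^{-1/2}e^{-(\sqrt j-y)^2}.\tag{7}$$
For $j\in I_a$ we have $|\sqrt j-a|\le1$, and hence $G_j(\beta)\lesssim a^{-1/2}e^{-(a-y)^2/4}$.

The sequence $G_j$ is unimodal, so its variation on $I_a$ is at most twice its maximum there. Write $\|\theta\|$ for the distance from $\theta$ to $2\pi\mathbb Z$. Summation by parts, together with the trivial bound, yields
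$$|I_a|^{-1/2}\Big|\sum_{j\in I_a}G_j(\beta)e^{ij(\alpha-\alpha_\nu)}\Big|\lesssim\frac{e^{-(a-y)^2/4}}{1+a\|\alpha-\alpha_\nu\|}.\tag{8}$$
Since $\beta_a\le\pi/2$, we have $|a-y|\asymp\sqrt L|\beta-\beta_a|$. Also
$$\sqrt L\,\mathrm{dist}(\omega,\omega_\nu)\lesssim\sqrt L|\beta-\beta_a|+a\|\alpha-\alpha_\nu\|.$$
The right side of (8) is therefore $\lesssim\Phi(\omega,\omega_\nu)$ if $c$ is small.

In (2), expand $\mathrm{cas}$ into exponentials and $u_j$ into $Y_\ell^{\pm m}$, and use $G_{\ell+m}(\beta)=G_{\ell-m}(\pi-\beta)$. This bounds $|\langle g_\omega,v_\nu\rangle|$ by a constant times the four sums (8) at the points $\gamma\omega$. The term $m=0$, if present, has an extra factor $2^{-1/2}$, which does not affect (8). ∎

Now let $L^{-1/2}\le h\le1$, and let $\mathcal C$ be the Voronoi partition of a maximal $h$-separated subset of $\mathbb S^2$. It has $O(h^{-2})$ cells, each of diameter at most $2h$ and measure $\gtrsim h^2$.

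For $B\in\mathcal C$, let $\Pi_B$ project onto the span of the $v_\nu$ with $\omega_\nu\in B$. Its rank is $O(Lh^2)$. For a Borel set $E$, define
$$S_Eu=\sqrt{2\ell+1}\int_Eu(\omega)g_\omega\,d\omega,\qquad u\in\mathbb L_2(E).$$
The properties of the beams give $\|S_E\|\le1$, $\sum_{E\in\mathcal C}S_ES_E^*=I$ and $\|\Pi_BL_RS_E\|=\|\Pi_BS_{RE}\|$.

**Lemma B.3.** *If $\mathrm{diam}\,E\le2h$, there are numbers $w(B,E)$, independent of $\ell\in[L,2L)$, such that*
$$\|\Pi_BS_E\|\le w(B,E),\qquad\sum_{B\in\mathcal C}w(B,E)\lesssim\log(2L).$$

*Proof.* Let $r_\gamma=\mathrm{dist}(B,\gamma E)$, and let $t_\gamma\le r_\gamma$ be the distance between the sets of colatitudes of $B$ and $\gamma E$. Each latitude circle contains $O(\sqrt Lh)$ nodes in $B$ and meets $\gamma E$ in length $O(h)$. Hence
$$\sup_{\omega\in\gamma E}\sum_{\omega_\nu\in B}\Phi(\omega,\omega_\nu)\lesssim\frac{\sqrt Lh\,e^{-cLt_\gamma^2/2}}{1+\sqrt Lr_\gamma},\qquad\sup_{\omega_\nu\in B}\int_{\gamma E}\Phi(\omega,\omega_\nu)\,d\omega\lesssim\frac{L^{-1/2}h\,e^{-cLt_\gamma^2/2}}{1+\sqrt Lr_\gamma}.$$
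If every $r_\gamma\ge h$, then Lemma B.2, the Schur test and $L\ge h^{-2}$ give
$$\|\Pi_BS_E\|\le w(B,E):=C\sum_{\gamma\in\Gamma}\frac{e^{-ct_\gamma^2/(2h^2)}}{1+r_\gamma/h}.$$
If some $r_\gamma<h$, the same inequality follows from $\|\Pi_BS_E\|\le1$.

Fix $\gamma$ and a point $\omega_0\in\gamma E$ of colatitude $\beta_0$. The sum over $B$ of the corresponding terms is
$$\lesssim h^{-2}\int\frac{e^{-c'(\beta-\beta_0)^2/h^2}}{1+\mathrm{dist}(\omega,\omega_0)/h}\,d\omega .$$
A latitude circle has length $O(r)$ within distance $r$ of $\omega_0$. Integration along the circle therefore contributes $O(h\log(2/h))$, and integration in $\beta$ contributes $O(h)$. ∎

*Proof of Proposition B.1.* On $\mathbb S^2$, let $V_{B,\ell}$ be the real span of the $v_\nu$ with $\omega_\nu\in B$. If $R$ takes the north pole to $x$, then $e_{H_\ell,x}=\sqrt{2\ell+1}\,L_RY_\ell^0$. Let $t_E$ be the distance from a cell $E$ to the equator. By (7),
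$$\|S_E^*Y_\ell^0\|^2=(2\ell+1)\int_EG_\ell(\beta)^2\,d\omega\lesssim h\,e^{-2c't_E^2/h^2}.$$
Inserting $I=\sum_ES_ES_E^*$ gives
$$\sqrt{\rho_{V_{B,\ell}}(x)}=\sqrt{2\ell+1}\,\|\Pi_BL_RY_\ell^0\|\lesssim\sqrt{Lh}\sum_{E\in\mathcal C}w(B,RE)\,e^{-c't_E^2/h^2}.$$
Since $\sum_Ee^{-c't_E^2/h^2}\lesssim h^{-1}$, the right side has sum $O(\sqrt{L/h}\,\log(2L))$ over $B$.

On $\mathrm{SO}(3)$, let $V_{B,B',\ell}$ be spanned by the Hartley functions with $\omega_\mu\in B$ and $\omega_\nu\in B'$. The rank bound gives
$$\sqrt{\rho_{V_{B,B',\ell}}(R)}=\sqrt{2\ell+1}\,\|\Pi_BL_R\Pi_{B'}\|_{\rm HS}\lesssim Lh\sum_{E\in\mathcal C}w(B,RE)\,w(B',E).$$
The right side has sum $O((L/h)\log^2(2L))$ over $B$ and $B'$.

In both cases the spaces have dimension $O((Lh^2)^{d-1})$, and the majorants do not depend on $\ell$. Divide $[L,2L)$ into $\lceil L/n\rceil$ groups of at most $n\le L$ degrees. In each group, merge the spaces with the same cell labels. Densities add, so the resulting blocks have size $O(n(Lh^2)^{d-1})$ and
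$$\Lambda_L\lesssim Ln^{-1/2}(L/h)^{(d-1)/2}\log^2(2L).$$
Choose $n=\lfloor L^{\min\{\kappa,1\}}\rfloor$ and $(Lh^2)^{d-1}=L^{\max\{\kappa-1,0\}}$. The blocks have size $O(L^\kappa)$, and the exponent of $L$ in the last bound is
$$\frac{3d+1-\kappa-\min\{\kappa,1\}}4=\frac{d+b_{\rm any}}2 .$$
Finally, split each block into boundedly many blocks of size at most $L^\kappa$. This increases $\Lambda_L$ by at most a constant factor. ∎

## C. Error Bound of Block Shrinkage

**Proposition C.1.** *Let $0\le b\le d$. If $\Lambda_L\lesssim L^{(d+b)/2}\log^2(2L)$ for every band, then the estimator (1) has risk $O(r_b(\varepsilon)\log^5(1/\varepsilon))$.*

*Proof.* **The noise.** The vectors $a_{V,x}=e_{V,x}/m_V(x)$ have norm at most $1$. They are Lipschitz in $x$ with constant $O(L^{3d/2+1})$, because $e_{V,x}$ has Lipschitz constant $O(L^{d/2+1})$. For each block used in (1), choose a $(\dim V)^{-1/2}$-net of these vectors. The nets can be chosen with $\varepsilon^{-O(1)}$ elements in total.

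Let $\mathcal G$ be the event that $\varepsilon|\langle Z,a\rangle|\le\lambda/2$ for every net vector $a$ and every basis function $a$ of these blocks. For large $C_0$, a union bound gives $\mathbb P(\mathcal G^c)\le\varepsilon^{2d}$. On $\mathcal G$ we have $\varepsilon\|P_VZ\|_2\le\lambda\sqrt{\dim V}/2$. Hence $\varepsilon|\langle Z,a_{V,x}\rangle|\le\lambda$ for all $x$, which means that $\varepsilon P_VZ\in\mathcal K_V$.

**One block.** Write $\theta=P_Vf$, $z=\varepsilon P_VZ$ and $\hat\theta=\mathrm{Shr}_V(\theta+z)$. Since $\int m_V^2\le2\dim V$, we always have
$$\|\hat\theta-\theta\|_2\le\|z\|_2+\lambda\sqrt{2\dim V}.\tag{9}$$
There are $O(\varepsilon^{-d})$ retained coordinates. By Cauchy–Schwarz, their error on $\mathcal G^c$ contributes $O(\lambda^2)$ to the risk.

Let $h_V$ be the support function of $\mathcal K_V$. By Moreau's identity, $\hat\theta$ minimizes $\|\theta+z-u\|_2^2+2h_V(u)$ over $u\in V$. On $\mathcal G$, comparison with any $\theta'\in V$ gives
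$$\|\hat\theta-\theta\|_2^2\le\|\theta'-\theta\|_2^2+2\langle z,\hat\theta-\theta'\rangle+2h_V(\theta')-2h_V(\hat\theta)\le\|\theta'-\theta\|_2^2+4h_V(\theta').\tag{10}$$

**One band.** By (4), there is a function $u$ with $P_{\mathfrak B_L}u=P_{\mathfrak B_L}f$ and $\|u\|_p\lesssim L^{-s}$. Put $u'=u\mathbf 1_{\{|u|>\lambda\Lambda_L\}}$, and apply (10) with $\theta'=P_Vu'$. We have
$$h_V(P_Vu')\le\lambda\int|u'|m_V,\qquad\sum_{V\subset\mathfrak B_L}m_V\lesssim\Lambda_L.$$
The squared error in the band, on $\mathcal G$, is therefore
$$\lesssim\|u-u'\|_2^2+\lambda\Lambda_L\|u'\|_1\lesssim(\lambda\Lambda_L)^{2-p}L^{-sp}.$$

**Summation.** Let $\mu=\lambda\log^2(2/\varepsilon)$. Together with (9), the last estimate bounds the band error on $\mathcal G$ by a constant times
$$\min\big\{\mu^2L^d,\ \mu^{2-p}L^{-p(s-(d+b)\delta)}\big\}.$$
The second term decreases in $L$, since $s>d/p\ge2d\delta$. The terms agree when $\mu=L^{-(s-b\delta+d/2)}$. Their dyadic sum is thus $O(r_b(\mu))$, and
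$$r_b(\mu)\le(\mu/\varepsilon)^2r_b(\varepsilon)\lesssim r_b(\varepsilon)\log^5(1/\varepsilon).$$
Degree zero contributes $\varepsilon^2$. The discarded bands contribute $O(\varepsilon^2)$, by (4) and $s-d\delta>d/2\ge1$. ∎

*Proof of the upper bounds in Theorem 2.1.* For $\mathcal T_{\rm any}$, combine Propositions B.1 and C.1.

For the other classes, note that $\sum_V\rho_V=\dim\mathfrak B_L$ pointwise. By Cauchy–Schwarz, any partition of $\mathfrak B_L$ into $O(L^{d-\kappa})$ blocks has $\Lambda_L\lesssim L^{d-\kappa/2}$. Proposition C.1 then applies with $b=d-\kappa$.

For $\mathcal T_{\rm std}$, take groups of $\lfloor L^\kappa\rfloor$ standard functions, with one smaller group if needed.

For $\mathcal T_{\rm eq}$ with $\kappa\ge1$, split $\mathfrak B_L$ orthogonally into irreducible real representations, each of dimension less than $4L$. Take groups of $\lfloor L^{\kappa-1}\rfloor$ of them in the same way. Each block is rotation invariant and has constant density. Hence $\mathcal K_V$ is invariant and (1) is exactly equivariant.

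For $\kappa<1$, projection onto the degrees below $L$ is equivariant and entrywise. By (4), its risk is $O(\varepsilon^2L^d+L^{-2(s-d\delta)})$. Optimizing $L$ gives $O(r_d(\varepsilon))$. ∎

## D. Lower Bounds for Blockwise Maps

Fix $0\le b\le d$. Let $L$ be the largest dyadic integer with $\varepsilon L^{s-b\delta+d/2}\le1$, and put $k=L^{d-b}$. Then $\varepsilon^2L^d\asymp r_b(\varepsilon)$, and $L$ is large when $\varepsilon$ is small. If $V$ is spanned by eigenfunctions, let $V^L$ denote its part in the degrees $[L/2,4L]$.

### D.1. A Poisson Prior

Fix $c_1,C_1>0$ and an estimator $T$. Call a unit eigenfunction $\phi\in\mathfrak B_L$ *hidden* if it lies in a finite-dimensional space $V$, spanned by eigenfunctions, such that $\langle T(y),\phi\rangle$ depends only on $P_Vy$ and
$$\int_E\phi^2\ge c_1,\qquad E=\{x:\rho_{V^L}(x)\le C_1k\}.$$

**Proposition D.1.** *If there are at least $c_1L^d$ orthonormal hidden functions, then $\mathcal R(T)\ge c\,\varepsilon^2L^d$, where $c>0$ depends only on $c_1,C_1,s,p$.*

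*Proof.* Let $\{x_i\}$ be a Poisson process on $\mathcal M$ of intensity $k\,dx$, with independent uniform signs $\sigma_i$. For a small constant $\eta>0$, set
$$F=\eta\varepsilon k^{-1/2}\sum_i\sigma_i\Psi_{x_i},\qquad Y=F+\varepsilon Z.$$
By (3), $\mathbb E\|F\|_1\lesssim\eta\varepsilon\sqrt k$ and $\mathbb E\|F\|_2^2\lesssim\eta^2\varepsilon^2L^d$. We have $\|F\|_p\le\|F\|_1^{2\delta}\|F\|_2^{1-2\delta}$. Markov's inequality, (5) and Hölder's inequality therefore give
$$\mathbb P\big(\|F\|_{\mathbb W^s_p}>1\big)\lesssim\eta\varepsilon L^{s}k^\delta L^{d/2-d\delta}=\eta\varepsilon L^{s-b\delta+d/2}\le\eta.\tag{11}$$

We claim that for all small $\eta$, every hidden $\phi$ satisfies
$$\mathbb P\big(|\langle T(Y)-F,\phi\rangle|\ge c_2\eta\varepsilon/8\big)\ge c_2^2/64,\qquad c_2=\frac{c_1^{3/2}}{\sqrt{3+C_1}}.\tag{12}$$

Condition on the signed points outside $E$. They are independent of the other points and shift both the observation and the target by known amounts. After subtracting these shifts and dividing by $\varepsilon$, we must estimate $\eta X$ by some function $t(U)$, where
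$$X=k^{-1/2}\sum_{x_i\in E}\sigma_i\phi(x_i),\qquad U=\sum_{x_i\in E}\sigma_i\xi_{x_i}+P_VZ,\qquad\xi_x=\eta k^{-1/2}P_V\Psi_x .$$
Assume that $C_1\eta^2\le1$. Then
$$\|\xi_x\|_2\le1\quad(x\in E),\qquad k\int_{\mathcal M}\langle u,\xi_x\rangle^2dx\le\eta^2\|u\|_2^2\quad(u\in V).\tag{13}$$
The first bound uses $\|P_V\Psi_x\|_2^2\le\rho_{V^L}(x)$. The second is Parseval's identity with $|\chi|\le1$.

Since $\phi^2\le\rho_{V^L}\le C_1k$ on $E$, the Poisson moment formulas give
$$c_1\le\mathbb EX^2\le1,\qquad\mathbb EX^4=3(\mathbb EX^2)^2+k^{-1}\int_E\phi^4\le3+C_1.$$
By Hölder's inequality, $\mathbb E|X|\ge c_2$.

Let $g=1$ where $t\ge0$, and $g=-1$ elsewhere. We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1): a Poisson process $\Pi$ of intensity $\nu$ satisfies $\mathbb E\sum_{z\in\Pi}G(z,\Pi)=\int\mathbb E\,G(z,\Pi+\delta_z)\,\nu(dz)$. Followed by a Gaussian change of measure, it gives
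$$\mathbb E[Xg(U)]=\frac{\sqrt k}2\int_E\phi(x)\,\mathbb E\big[g(U+\xi_x)-g(U-\xi_x)\big]dx=\mathbb E[g(U)H],$$
where
$$H=\sqrt k\int_E\phi(x)\sinh\langle\xi_x,Z\rangle\,e^{-\|\xi_x\|_2^2/2}\,dx .$$
A Gaussian integration shows that
$$\mathbb EH^2=k\int_E\int_E\phi(x)\phi(x')\sinh\langle\xi_x,\xi_{x'}\rangle\,dx\,dx'.$$
The linear term of $\sinh$ contributes $k\|\int_E\phi(x)\xi_x\,dx\|_2^2$, which is at most $\eta^2$ by (13) and duality. For the remainder, use $|\sinh u-u|\le u^2$ on $[-1,1]$ and $2|\phi(x)\phi(x')|\le\phi(x)^2+\phi(x')^2$. By (13), the remainder is at most
$$k\int_E\phi(x)^2\int_{\mathcal M}\langle\xi_x,\xi_{x'}\rangle^2dx'\,dx\le\eta^2 .$$
Hence $\mathbb E[Xg(U)]\le\sqrt2\,\eta$. If $\sqrt2\,\eta\le c_2/2$, then
$$\mathbb E\big[|X|\mathbf 1_{\{Xg(U)<0\}}\big]=\tfrac12\big(\mathbb E|X|-\mathbb E[Xg(U)]\big)\ge c_2/4 .$$
By Cauchy–Schwarz, the event $\{Xg(U)<0,\ |X|\ge c_2/8\}$ has probability at least $c_2^2/64$. On this event $|t(U)-\eta X|\ge\eta|X|$. This proves (12).

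Choose $\eta$ so small that the probability in (11) is also at most $c_2^2/128$. Summing over the hidden functions gives
$$\mathcal R(T)\ge\mathbb E\big[\mathbf 1_{\{\|F\|_{\mathbb W^s_p}\le1\}}\|T(Y)-F\|_2^2\big]\ge c_1L^d\Big(\frac{c_2\eta\varepsilon}8\Big)^2\frac{c_2^2}{128}.\qquad∎$$

### D.2. Arbitrary Eigenbases

Let $T\in\mathcal T_{\rm any}(\kappa)$ and $b=b_{\rm any}$, so that $k^2=L^{d-1+\kappa+\min\{\kappa,1\}}$.

For a block $V$, put $n=\dim V^L\lesssim L^\kappa$. The space $V^L$ meets at most $\min\{n,4L\}$ degrees. Apply (6) in each degree and sum by Hölder's inequality. With $q=(d+1)/(d-1)$,
$$\|\rho_{V^L}\|_q\lesssim L^{1/q}\min\{n,L\}^{1/(d+1)}n^{d/(d+1)}.$$
Since $q-1=2/(d-1)$, it follows that
$$\int\rho_{V^L}^q\lesssim n\big(L^{d-1}n\min\{n,L\}\big)^{1/(d-1)}\lesssim n\,k^{q-1}.$$
The dimensions $n$ have sum $O(L^d)$, so
$$\sum_V\int_{\{\rho_{V^L}>C_1k\}}\rho_{V^L}\lesssim C_1^{1-q}L^d .$$
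For a large constant $C_1$, the left side is at most $\frac14\dim\mathfrak B_L$. At least half of the basis functions in $\mathfrak B_L$ then satisfy $\int_E\phi^2\ge1/2$, where $E$ is defined by their own block. Proposition D.1 gives the lower bound for $\mathcal T_{\rm any}$. ∎

### D.3. The Standard Basis

Let $J=[\pi/6,5\pi/6]$. Let $\Omega\subset\mathcal M$ be the set where the colatitude, or the middle Euler angle, lies in $J$. On $\mathbb S^2$ we set the second order $n$ to zero.

**Lemma D.2.** *A standard basis function $\phi$ of degree $\ell\ge1$ and orders $|m|,|n|\le\ell/10$ satisfies $\int_\Omega\phi^2\ge1/10$ and $\sup_\Omega|\phi|\le C$, with $C$ absolute.*

*Proof.* The function $\phi$ is $\sqrt{2\ell+1}\,\mathsf d^\ell_{mn}(\beta)$ times a normalized sine or cosine in the other angles, where $\mathsf d^\ell_{mn}$ is the Wigner small-d function. For fixed $m,n$, the functions
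$$w_\ell(\beta)=\sqrt{(\ell+\tfrac12)\sin\beta}\ \mathsf d^\ell_{mn}(\beta)$$
are orthonormal on $(0,\pi)$. Their recurrence and differential equation (Varshalovich et al., 1988, Chapter 4) are
$$\cos\beta\,w_\ell=\tau_{\ell+1}w_{\ell+1}+\frac{mn}{\ell(\ell+1)}w_\ell+\tau_\ell w_{\ell-1},\qquad\tau_\ell^2=\frac{(\ell^2-m^2)(\ell^2-n^2)}{\ell^2(4\ell^2-1)}\le\frac13,$$
$$w_\ell''+Qw_\ell=0,\qquad Q=(\ell+\tfrac12)^2-\frac{m^2+n^2-2mn\cos\beta-\frac14}{\sin^2\beta}.$$
The recurrence gives $\int_0^\pi\cos^2\beta\,w_\ell^2\le2/3+10^{-4}$. Since $\cos^2\beta\ge3/4$ outside $J$, we obtain $\int_Jw_\ell^2\ge1/10$.

On $J$ we have $Q\asymp\ell^2$ and $|Q'|\lesssim\ell^2$. The energy $\mathcal E=w_\ell^2+(w_\ell')^2/Q$ satisfies $\mathcal E'=-Q'(w_\ell')^2/Q^2$, so $|\mathcal E'|\lesssim\mathcal E$. Its values on $J$ are therefore comparable.

For a fixed nonzero smooth $\zeta\ge0$ supported in $J$, integration by parts gives
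$$\int\zeta(w_\ell')^2=\int\zeta Qw_\ell^2+\frac12\int\zeta''w_\ell^2\lesssim\ell^2 .$$
Thus $\int\zeta\mathcal E\lesssim1$, and $\mathcal E\lesssim1$ throughout $J$. ∎

Let $T\in\mathcal T_{\rm std}(\kappa)$ and $b=d-\kappa$, so that $k=L^\kappa$. Lemma D.2 applies to $\gtrsim L^d$ functions in $\mathfrak B_L$. For such a function and its block $V$, Markov's inequality bounds the measure of $\mathcal M\setminus E$ by
$$\frac{\dim V}{C_1k}\le\frac{8A}{C_1}.$$
Hence $\int_E\phi^2\ge1/10-8AC^2/C_1\ge1/20$ for large $C_1$. Proposition D.1 gives the lower bound for $\mathcal T_{\rm std}$. ∎

## E. Rotation Equivariance of Blockwise Maps

Restrictions on equivariant entrywise activations are well known (Wood & Shawe-Taylor, 1996; Pacini et al., 2024). We need a version for blocks. The commutation step below adapts the classical argument that the centroid of a nondegenerate bilinear map is commutative.

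For a block $V$, define its *core* $V^\circ=\bigcap_RL_RV$. This is the largest rotation-invariant subspace of $V$, and it is spanned by eigenfunctions.

**Lemma E.1.** *Let $T$ be blockwise and exactly equivariant, and let $V$ be a block.*

1. *$P_{V^\circ}T(y)$ depends only on $P_{V^\circ}y$.*
2. *If $\phi\in V$ is orthogonal to $V^\circ$, then $\langle T(y),\phi\rangle$ is an affine function of $P_Vy$.*

*Proof.* Put $P^R=P_{L_RV}$. By equivariance, $P^RT(y)$ depends only on $P^Ry$, and $(I-P^R)T(y)$ depends only on $(I-P^R)y$.

Thus $P_{V^\circ}T$ is unchanged by translations in $\ker P^R$, for every $R$. The core is the intersection of finitely many of the spaces $L_RV$. The sum of the corresponding kernels is $\ker P_{V^\circ}$, which proves the first statement.

For the second, consider the differences
$$\Theta(y;u,u')=T(y+u+u')-T(y+u)-T(y+u')+T(y).$$
The block property gives
$$P^R\Theta(y;u,u')=\Theta(y;P^Ru,u')=\Theta(y;u,P^Ru').$$
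Consequently, for any rotations $R$ and $R'$,
$$P^RP^{R'}\Theta(y;u,u')=\Theta(y;P^Ru,P^{R'}u')=P^{R'}P^R\Theta(y;u,u').$$
So the linear span $W$ of all these differences is preserved by the $P^R$, and the $P^R$ commute on it.

Intersect $W$ with a finite sum of eigenspaces containing $V$. On this finite-dimensional space, the $P^R$ form a continuous family of commuting orthogonal projections. Distinct commuting orthogonal projections are at distance $1$. As $\mathrm{SO}(3)$ is connected, the family is constant.

Its ranges are the spaces $W\cap L_RV$, so these all coincide. Hence $P_VW=W\cap V\subset V^\circ$. The Borel function $\langle T(y),\phi\rangle$ of $P_Vy$ therefore has vanishing second differences, and is affine. ∎

*Proof of the lower bound for $\mathcal T_{\rm eq}$.* Take $b=b_{\rm eq}$, and choose $L$ and $k$ as in Appendix D. The band $\mathfrak B_L$ has an orthonormal eigenbasis whose members each lie in some $V^\circ$ or in some $V\ominus V^\circ$.

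Suppose first that at least half of them lie in cores. A nonzero invariant subspace of $H_\ell$ has dimension at least $2\ell+1$, so for large $L$ this forces $\kappa\ge1$. Then $k=L^\kappa$. If a core meets $\mathfrak B_L$ nontrivially, the density of $(V^\circ)^L$ is constant and at most $A(2L)^\kappa\le8Ak$. By the first part of Lemma E.1, the functions in the cores are hidden, with $E=\mathcal M$. Proposition D.1 applies.

Otherwise, $T$ estimates at least half of the coefficients in $\mathfrak B_L$ by affine functions. Take
$$F=\tau\sigma\Psi_x,\qquad\tau=cL^{-(s-d\delta+d/2)},$$
where $x$ is uniform on $\mathcal M$ and $\sigma$ is an independent uniform sign. For a small constant $c$, (3) and (5) put $F$ in the Sobolev ball. Since $b\le d$, we have $\tau\ge c\varepsilon$.

The coordinates of $F$ in any orthonormal eigenbasis are centred and uncorrelated, and those in $\mathfrak B_L$ have variance $\tau^2$. An affine estimator of one of them has mean squared error at least
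$$\frac{\tau^2\varepsilon^2}{\tau^2+\varepsilon^2}\gtrsim\varepsilon^2 .$$
Summing gives $\mathcal R(T)\gtrsim\varepsilon^2L^d\asymp r_{b_{\rm eq}}(\varepsilon)$. This completes the proof of Theorem 2.1. ∎
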